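# How Much Proportionate Adaptation Can a Diffusion Network Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study diffusion networks in which each node projects onto hyperslabs in a proportionate metric computed from its own estimate. We ask how unequal the gains may be before cooperation destroys the convergence of filters that converge on their own. For the linear gain law, let $\kappa$ be the ratio between the gain of the largest admissible coefficient and that of a zero coefficient. If $\kappa\le2$, the worst-case critical step size is exactly $2/\kappa$ on every network, as for an isolated node. If $\kappa>2$, it is of order $1/(\kappa+(\kappa-2)\tau)$, where $\tau$ is the total variation mixing time. This estimate is two-sided on every network whose self-weights are bounded below. Hence no step-size condition based on the spectral gap alone can guarantee convergence. No permutation-symmetric gain rule improves on the threshold two. Finally, averaging logarithmically compressed estimates restores the value $2/\kappa$ on all networks.

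## I. Introduction

Proportionate algorithms exploit sparsity by giving larger gains to the larger coefficients of the current estimate [2], [3]. Chouvardas, Slavakis, Kopsinis and Theodoridis [1] brought this idea to diffusion networks, in the form of variable metric projections onto hyperslabs. Their convergence theorem requires one metric, shared by all nodes and eventually frozen. Their fifth experiment, however, shows consensus when each node builds its own metric, which is the natural implementation.

There is a good reason to expect cooperation to be harmless. For the LMS algorithm, Tu and Sayed [4] proved that a diffusion network of nodes that are stable in the mean is itself stable in the mean, whatever its topology. We therefore ask: *how much proportionate adaptation does this principle survive, and which property of the network matters once it fails?* The answers are a gain ratio of two, and the mixing time.

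The closest earlier work falls into three groups.

- **Varying metrics.** The convergence theorems of [5], [6] assume that the metric varies little along the orbit. Time-varying gain matrices can destabilize a single filter [7]. Non-Hessian geometry can be exploited by steering a single learner around closed loops [8]. We also use loops, but the metric in our main theorem is Hessian, and the network can fail although each node converges alone.
- **Local adaptive rates.** Chen et al. [9] give a two-node example in which decentralized Adam converges to a wrong point. It relies on the nodes having different minimizers. Here, one vector agrees with all the measurements.
- **Distributed mirror descent.** When estimates are averaged linearly, it is customary to assume that the Bregman divergence is convex in its second argument [10]. Averaging in the dual domain avoids this assumption [11], [12], and we borrow that idea in Theorem 3. The bounds of [10], [11] are governed by the spectral gap.

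Our main theorem determines, up to constants and for each network, what the loss of this convexity costs. We know of no earlier result of this kind.

Sections II–IV describe the problem and the algorithm. Section V states the results and Section VI gives examples. All proofs are in the Appendices.

## II. Problem Formulation

For a positive definite matrix $G$, write $\langle x,y\rangle_G=x^TGy$, and let $\|\cdot\|_G$ and $P_S^{(G)}$ be the corresponding norm and projection onto a closed convex set $S$. Put $t_+=\max\{t,0\}$. The coordinate vectors are denoted by $e_l$. Scalar functions, products and quotients act on vectors entrywise.

Node $k\in\{1,\dots,K\}$ receives at time $n\ge0$ a pair $(d_{k,n},u_{k,n})\in\mathbb R\times\mathbb R^m$, with
$$d_{k,n}=u_{k,n}^Th^*+v_{k,n}.$$
The unknown vector obeys a given bound $\|h^*\|_\infty\le R$, where $R>0$. For a fixed $\epsilon>0$, each pair defines the hyperslab
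$$S_{k,n}=\{h:|d_{k,n}-u_{k,n}^Th|\le\epsilon\}.$$
As in [1], the analysis is deterministic and the regressors are arbitrary vectors.

## III. Sparsity-Aware Variable Metrics

A *gain rule* $g$ assigns positive gains $g_1(h),\dots,g_m(h)$ to an estimate $h$, and defines the metric $G(h)=\operatorname{diag}(g(h))^{-1}$. Multiplying all gains by one positive number does not change the projections. The rule of [1] is
$$g_i(h)=\frac{1-\alpha}{m}+\alpha\frac{|h_i|}{\|h\|_1},\qquad 0<\alpha<1.\tag{1}$$

When evaluated locally, this rule can fail at every step size (Remark 1 below). We therefore replace $\|h\|_1$ by a fixed nominal value $\nu>0$. Up to a common factor, this gives the *linear law*
$$g_i(h)=\beta+|h_i|,\qquad \beta=\frac{(1-\alpha)\nu}{\alpha m}.\tag{2}$$
We treat $\beta>0$ as the design parameter. The *gain ratio* is
$$\kappa=1+R/\beta .$$

## IV. Adaptive Distributed Learning with Local Metrics

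The combination matrix $C=(c_{kl})$ is row-stochastic and irreducible, with $c_0:=\min_kc_{kk}>0$. Let $\pi$ be the probability vector with $\pi^TC=\pi^T$, and write $\mathsf Ex=\sum_k\pi_kx_k$ for an average over the nodes. Then $\mathsf E\,Cx=\mathsf Ex$, and Jensen's inequality gives
$$\mathsf EF(Cx)\le\mathsf EF(x)\quad\text{for convex }F.\tag{3}$$

The vector $p_t^l=C^te_l/\pi_l$ describes how a value placed at node $l$ has spread after $t$ steps. It is nonnegative, has average one, and tends to the all-ones vector $\mathbf 1$. The *mixing time* is
$$\tau=\min\{t\ge1:\ \mathsf E|p_t^l-1|\le\tfrac12\ \text{ for all }l\}.$$
For reversible $C$, including the Metropolis and uniform rules, this is the usual total variation mixing time [13]. In general it is that of the time-reversed chain.

**Algorithm.** At time $n$, node $k$ performs the following steps.

1. It combines, $\phi_{k,n}=\sum_lc_{kl}h_{l,n}$, and sets $G=G(\phi_{k,n})$.
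2. For its $q$ most recent hyperslabs it computes $r_j=P^{(G)}_{S_{k,j}}(\phi_{k,n})-\phi_{k,n}$ and $\bar r=\sum_j\omega_jr_j$. The weights sum to one and are bounded below by a positive constant.
3. It adapts:
$$h_{k,n+1}=\phi_{k,n}+\delta_{k,n},\qquad\delta_{k,n}=\mu\mathcal M\bar r,\qquad\mathcal M=\frac{\sum_j\omega_j\|r_j\|_G^2}{\|\bar r\|_G^2},$$
where $\mu>0$, and $\mathcal M=1$ if $\bar r=0$.

This is the hyperslab recursion of [1], with local metrics and with $\mathcal M$ measured in the metric. We omit the subsequent projection onto a weighted $\ell_1$ ball in order to isolate the effect of the metric.

## V. Main Results

**Assumptions.**

(a) The set $\Omega=\bigcap_{k,n}S_{k,n}$ contains $h^*$, and $\|h^*\|_\infty\le R$.

(b) $\Omega$ has nonempty interior.

For a target with $\|h^*\|_\infty\le R$, bounded noise-free data satisfy both.

We call $\mu$ *safe* for $C$ if, for all $m$ and $q$, all initial estimates, and all data satisfying (a) and (b), the following hold:

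- the distances from $h_{k,n+1}$ to the hyperslabs used in computing it tend to zero;
- the estimates of all nodes converge to one common point.

The *critical step size* $\mu^*(C)$ is the supremum of the $\bar\mu$ such that every $\mu<\bar\mu$ is safe.

**Theorem 1.** Consider the linear law (2), and put $\tilde\tau=\min\{\tau,c_0\tau^2\}$.

1. **Convergence.** The step size is safe if
$$\frac1\mu>\frac\kappa2+300(\kappa-2)_+\tau .$$
2. **Failure.** Suppose that
$$\frac1\mu<\max\Big\{\frac\kappa2,\ \frac{(\kappa-2)_+\tilde\tau}{800}\Big\}.$$
Let $s$ be sufficiently large, depending on $C,\kappa,\mu$. Let $h^*$ have $s+1$ entries equal to $-R$ and any number of zero entries. Take $q=1$ and zero initial estimates. Then some periodic noise-free data make the estimates periodic and nonconstant, and some bounded noise-free data make them unbounded. If $\mu<2/\kappa$, the nodes also fail to reach consensus in both examples.

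In particular, $\mu^*(C)=2/\kappa$ on every network if $\kappa\le2$, whereas
$$\mu^*(C)\asymp\frac1{\kappa+(\kappa-2)\tau}\qquad\text{if }\kappa>2.$$
The implied constants depend only on a lower bound for $c_0$, and are absolute when $c_0\tau\ge1$.

**Proof:** See Appendix B. ∎

The mixing time enters for the following reason. A large coefficient has a large gain, so the data can amplify it at little cost in the local metric. A disturbance started at one node can stay concentrated, and hence cheap to amplify, for $\tau$ steps. When $\kappa>2$, its eventual spreading increases the potential that adaptation decreases.

The next result shows that the threshold two is not a peculiarity of (2).

**Theorem 2.**

1. **Limit on the gain ratio.** Let $g$ commute with permutations of the coordinates. Suppose that, at some $x$ with $x_1>x_2\ge0$,
$$\frac{g_1(x)}{g_2(x)}>\frac{R+x_1}{R+x_2}.\tag{4}$$
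Then for every $\mu>0$ there are a symmetric two-node network, constant noise-free data from a 2-sparse target obeying (a), and two distinct estimates that form a fixed point of the algorithm.
2. **Classification.** Let $g_i(h)=f(|h_i|)$, with $f$ positive and nondecreasing. Some step size is safe on all networks if and only if $f(t)/(R+t)$ is nonincreasing. In that case every $\mu<1$ is.

**Proof:** See Appendix C. ∎

Thus a guarantee independent of the topology allows a coefficient in $[0,R]$ at most twice the gain of a zero coefficient. The linear law with $\beta=R$ attains this limit.

**Remark 1.** For rule (1), such a fixed point exists for every $\alpha\in(0,1)$, every $\mu>0$ and every $c_{12}=c_{21}\in(0,\frac12)$. The target and the estimates can be taken arbitrarily close to zero, so a weighted $\ell_1$ ball with bounded weights does not remove it (Appendix C). The consensus observed in [1] with local metrics therefore does not extend to all consistent data.

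The dependence on the network can be removed without extra communication. Let $\Lambda(x)=\operatorname{sgn}(x)\log(1+|x|/\beta)$, and replace the combination step by
$$\phi_{k,n}=\Lambda^{-1}\Big(\sum_lc_{kl}\Lambda(h_{l,n})\Big).\tag{5}$$

**Theorem 3.** With (2) and (5), $\mu^*(C)=2/\kappa$ for every network and every $\kappa>1$. In particular, $2/\kappa$ is the critical step size of an isolated node.

**Proof:** See Appendix C. ∎

## VI. Examples

*Two nodes.* Take $\beta=1$, $R=3$, $h^*=(-3,-3)$, $\epsilon=1/8$ and $\mu=2/5$. Since $\mu<2/\kappa=1/2$, an isolated node converges. Let $c_{12}=c_{21}=1/6$, and let the nodes always receive $u_1=(1,-2)$, $u_2=(-2,1)$ and $d_1=d_2=3$. The estimates
$$h_1=(\tfrac54,-\tfrac14),\qquad h_2=(-\tfrac14,\tfrac54)$$
combine to $(1,0)$ and $(0,1)$. Adaptation returns them to $h_1$ and $h_2$.

*Rings and expanders.* Fix $\kappa>2$ and use Metropolis weights. On a ring, $\tau\asymp K^2$ [13], so $\mu^*\asymp K^{-2}$. On bounded-degree expanders the spectral gap stays bounded away from zero, but $\tau\asymp\log K$ [13]. Hence $\mu^*\asymp1/\log K$, and no positive function of $\kappa$ and the spectral gap is a lower bound for $\mu^*$.

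*The parameters of [1].* The network experiments there have $m=256$ and 20 nonzero coefficients. With $\nu=\|h^*\|_1$, we get $\kappa>2$ whenever $\alpha>0.073$. Those experiments start from $\alpha=0.99$. They use Gaussian inputs, so their success does not conflict with our worst-case results.

## VII. Conclusions

Linear combination preserves the convergence of proportionate filters on all networks only up to a gain ratio of two. Beyond it, the critical step size of the linear law is set by the mixing time, unless the estimates are compressed before they are averaged. The threshold two and the value $2/\kappa$ are exact. The constants 300 and 800 have not been optimized. We have not treated the subclass of tapped-delay-line regressors, for which larger step sizes may be safe.

## Appendix A. Basic Inequalities

For $G=G(\phi)$, define the *slack* of an update $\delta$ with respect to a point $a$ by
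$$\sigma_a(\phi,\delta)=\langle\delta,a-\phi\rangle_G-\|\delta\|_G^2/\mu .$$

**Lemma 1.** (i) Every update of the algorithm has $\sigma_a\ge0$ for all $a\in\Omega$, and $\|\delta\|_G^2\ge\mu^2\sum_j\omega_j\|r_j\|_G^2$.

(ii) If $\sigma:=\sigma_{h^*}(\phi,\delta)>0$ and $q=1$, the noise-free measurement with $u=\epsilon G\delta/\sigma$ produces the update $\delta$ at $\phi$.

**Proof:** (i) The projection inequality gives $\langle r_j,a-\phi\rangle_G\ge\|r_j\|_G^2$. Hence $\langle\bar r,a-\phi\rangle_G\ge\sum_j\omega_j\|r_j\|_G^2$. If $\bar r=0$, all $r_j$ vanish. Otherwise $\|\delta\|_G^2=\mu^2\mathcal M\sum_j\omega_j\|r_j\|_G^2$ with $\mathcal M\ge1$, and both claims follow.

(ii) We have $u^T(h^*-\phi)-\epsilon=\epsilon\|\delta\|_G^2/(\mu\sigma)>0$. The projection therefore moves $\phi$ by
$$\frac{u^T(h^*-\phi)-\epsilon}{u^TG^{-1}u}\,G^{-1}u=\delta/\mu.\qquad∎$$

In the rest of this appendix, $g_i(h)=D(h_i)$ with $D(x)=f(|x|)$, where
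$$f(0)=1,\qquad f\text{ is nondecreasing},\qquad f(t)/(1+t)\text{ is nonincreasing}.\tag{6}$$
Then $1\le D(x)\le1+|x|$, and $D$ is 1-Lipschitz. Rescaling the coefficients and the regressors reduces the linear law to $\beta=1$, $f(t)=1+t$ and $R=\kappa-1$. We always use this normalization for that law. Define
$$\Lambda(x)=\int_0^x\frac{dt}{D(t)},\qquad\psi_a(x)=\int_0^x\frac{t-a}{D(t)}\,dt=\psi_0(x)-a\Lambda(x).$$
Up to a constant, $\psi_a$ is the Bregman divergence associated with the metric, the usual potential of mirror descent. It grows at least linearly at infinity and has a locally Lipschitz derivative.

**Lemma 2.** The function $\psi_a$ is convex if $|a|\le1$, and $\psi_a\circ\Lambda^{-1}$ is convex for every $a$. Moreover, for all real $a,x,\delta$,
$$\Big|\Lambda(x+\delta)-\Lambda(x)-\frac\delta{D(x)}\Big|\le\min\Big\{\frac{\delta^2}{2D(x)},|\delta|\Big\},\tag{7}$$
$$\psi_a(x+\delta)\le\psi_a(x)+\psi_a'(x)\delta+\frac{1+|a|}2\,\frac{\delta^2}{D(x)}.\tag{8}$$

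**Proof:** For $x\ge0$ and $|a|\le1$, the derivative $\psi_a'(x)=(1+x)/f(x)-(1+a)/f(x)$ is nondecreasing. The identity $\psi_a'(-x)=-\psi_{-a}'(x)$ covers $x\le0$. The derivative of $\psi_a\circ\Lambda^{-1}$ is the increasing function $\Lambda^{-1}-a$.

For (7), integrate $|1/D(t)-1/D(x)|\le\min\{|t-x|/D(x),1\}$.

The function $t\mapsto\psi_0(\sqrt t)$ has the nonincreasing derivative $1/(2f(\sqrt t))$. This gives the standard majorization of reweighted least squares,
$$\psi_0(x+\delta)\le\psi_0(x)+\frac{(x+\delta)^2-x^2}{2D(x)}.$$
Together with (7), it proves (8). ∎

For vectors $a,h$, put $\Psi_a(h)=\sum_i\psi_{a_i}(h_i)$, so that $\nabla\Psi_a(h)=G(h)(h-a)$. For $a\in\Omega$, Lemma 1 and (8) give
$$\nabla\Psi_a(\phi_{k,n})^T\delta_{k,n}\le-\|\delta_{k,n}\|_G^2/\mu,\tag{9}$$
$$\Psi_a(h_{k,n+1})\le\Psi_a(\phi_{k,n})-\Big(\frac1\mu-\frac{1+\|a\|_\infty}2\Big)\|\delta_{k,n}\|_G^2.\tag{10}$$
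Here and below, each update is measured in the metric that produced it.

**Lemma 3.** Assume (a) and (b), with either combination step. If the $\phi_{k,n}$ are bounded and $\sum_{k,n}\|\delta_{k,n}\|_G^2<\infty$, then both properties in the definition of safety hold.

**Proof:** The metrics are uniformly equivalent to the Euclidean one. By Lemma 1(i), the $r_j$ tend to zero along with the updates. This gives the first property.

Each coordinate of $\phi_{\cdot,n}$, or of $\Lambda(\phi_{\cdot,n})$ under (5), obeys a recursion $x_{n+1}=C(x_n+y_n)$ with square-summable $y_n$. Since $C-\mathbf 1\pi^T$ has spectral radius below one, the differences between nodes are square-summable. The same then holds for the estimates $h_{k,n}$.

For $a\in\Omega$, we have
$$\Psi_a(\phi_{k,n})\le\sum_lc_{kl}\Psi_a(h_{l,n})+O\Big(\max_{l,l'}\|h_{l,n}-h_{l',n}\|^2\Big).$$
For linear combination this holds because $\nabla\Psi_a$ is locally Lipschitz. For (5) it holds by Lemma 2. Together with (10), it shows that the bounded sequence $\mathsf E\Psi_a(\phi_{\cdot,n})$ has summable upward increments, and so converges.

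Subtracting two such sequences shows that $(a-a')^T\mathsf E\Lambda(\phi_{\cdot,n})$ converges for all $a,a'\in\Omega$. By (b), $\mathsf E\Lambda(\phi_{\cdot,n})$ converges. The differences between nodes tend to zero and $\Lambda$ is a homeomorphism of $\mathbb R$, so all estimates have one common limit. ∎

## Appendix B. Proof of Theorem 1

Throughout, $D(x)=1+|x|$ and $R=\kappa-1$. One coordinate of the combined estimates, viewed across the network, is a vector $x_n\in\mathbb R^K$ obeying
$$x_{n+1}=C(x_n+\delta_n).\tag{11}$$

### A. A chain rule for the network average

**Lemma 4.** For any sequence (11), put $\eta_j=(\mathsf E[\delta_j^2/D(x_j)])^{1/2}$. Then
$$\Big|\Lambda(\mathsf Ex_n)-\Lambda(\mathsf Ex_0)-\sum_{j<n}\mathsf E\frac{\delta_j}{D(x_j)}\Big|\le300\tau\sum_{j<n}\eta_j^2+\mathsf E|x_0-\mathsf Ex_0|.$$

**Proof:** *Step 1: a measure of disagreement.* For $b>0$, let
$$H_b(z)=\frac{z^2}{b+|z|},\qquad N_b(z)=(\mathsf EH_b(z))^{1/2}.$$
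The function $H_b$ is even, convex and increasing in $|z|$, with $H_b(2z)\le4H_b(z)$. It satisfies
$$\sqrt{H_b(z+y)}\le\sqrt{H_b(z)}+\frac{|y|}{\sqrt{b+|z|+|y|}},\tag{12}$$
$$H_b(y)\le\frac{y^2+|y||z|}{b+|z|},\tag{13}$$
$$H_{b'}(y)\le H_b(|y|+|\Delta|)\quad\text{if }b'>0\text{ and }b\le b'+|\Delta|.\tag{14}$$
The first follows from $H_b(z+y)\le H_b(|z|+|y|)$, and the other two by clearing denominators. By (12), $N_b$ obeys the triangle inequality.

Put $L=5\tau$ and $A=C^L-\mathbf 1\pi^T=(C^\tau-\mathbf 1\pi^T)^5$. Since
$$(C^\tau-\mathbf 1\pi^T)z=\sum_l\pi_lz_l(p_\tau^l-\mathbf 1),$$
each of the five factors at least halves $\mathsf E|z|$. Thus $\sum_k\pi_k|A_{kl}|\le\pi_l/32$. Also $\sum_l|A_{kl}|\le2$, so convexity gives
$$H_b((Az)_k)\le\sum_l\tfrac12|A_{kl}|H_b(2z_l)\le2\sum_l|A_{kl}|H_b(z_l).$$
Consequently,
$$N_b(C^Lz)\le\tfrac14N_b(z)\quad\text{if }\mathsf Ez=0.\tag{15}$$

*Step 2: one block.* Consider $t\le L$ consecutive steps, renumbered from zero. Put
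$$\bar x=\mathsf Ex_0,\quad b=D(\bar x),\quad z_j=x_j-\bar x,\quad N=N_b(z_0),\quad\lambda=\sum_{j<t}\eta_j,\quad\Gamma=\lambda N+\tfrac32\lambda^2.$$
Entrywise,
$$D(x_j)\le b+|z_j|\le b^2D(x_j).\tag{16}$$
By (3), (12) and (16), $N_b(z_{j+1})\le N_b(z_j)+\eta_j$. Hence
$$\sum_{j<t}\eta_jN_b(z_j)\le\lambda N+\tfrac12\lambda^2.\tag{17}$$

Let $w=z_t-C^tz_0=\sum_{j<t}C^{t-j}\delta_j$ and $\Delta=\mathsf Ew=\sum_{j<t}\mathsf E\delta_j$. If $\lambda=0$, then $w=0$. Otherwise $w$ is a convex combination, with weights $\eta_j/\lambda$, of the vectors $C^{t-j}(\lambda\delta_j/\eta_j)$, where terms with $\eta_j=0$ are omitted. By (13), (16) and Cauchy–Schwarz,
$$\mathsf EH_b(\lambda\delta_j/\eta_j)\le\lambda^2+\lambda N_b(z_j).$$
Convexity, (3) and (17) now give
$$H_b(\Delta)\le N_b(w)^2\le\Gamma.\tag{18}$$

By (7),
$$|\Lambda(\bar x+\Delta)-\Lambda(\bar x)-\Delta/b|\le\min\{\Delta^2/(2b),|\Delta|\}\le\tfrac32H_b(\Delta).$$
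By (16) and Cauchy–Schwarz,
$$\Big|\mathsf E\Big[\frac{\delta_j}b-\frac{\delta_j}{D(x_j)}\Big]\Big|\le\mathsf E\frac{|\delta_j||z_j|}{bD(x_j)}\le\eta_jN_b(z_j).$$
So the block contributes at most $\frac52\Gamma$ to the left side of the lemma.

*Step 3: passing to the next block.* Suppose $t=L$. The next block starts with $b'=D(\bar x+\Delta)$ and $N'=N_{b'}(C^Lz_0+w-\Delta)$. From (14), the triangle inequality, (15) and (18),
$$N'\le\tfrac14N+3\sqrt\Gamma\le\tfrac12N+10\lambda.$$
The last step uses $\sqrt\Gamma\le3\lambda+(N+\frac32\lambda)/12$.

Split the $n$ steps into blocks of length $L$, the last possibly shorter, with parameters $N^{(i)},\lambda_i$. Put $Z=\sum_i\lambda_i^2$, so that $Z\le5\tau\sum_{j<n}\eta_j^2$. Iteration gives
$$N^{(i)}\le2^{-i}N^{(0)}+10\sum_{j<i}2^{-(i-1-j)}\lambda_j .$$
Therefore
$$\sum_i\lambda_iN^{(i)}\le20Z+\sum_i2^{-i}N^{(0)}\lambda_i\le21Z+\tfrac13(N^{(0)})^2.$$
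The total error is at most $57Z+(N^{(0)})^2$. Finally, $(N^{(0)})^2\le\mathsf E|x_0-\mathsf Ex_0|$. ∎

### B. Convergence

Let $a=h^*$, and let $\hat a_i$ be the point of $[-1,1]$ nearest to $a_i$. Then
$$|\hat a_i-a_i|\le(\kappa-2)_+,\qquad1+|\hat a_i|\le\kappa,\qquad\psi_{a_i}'=\psi_{\hat a_i}'+\frac{\hat a_i-a_i}D .$$
Write $x_n^i\in\mathbb R^K$ for the $i$-th coordinate of the combined estimates. We evaluate the convex part of the potential at the nodes, and the remainder at the network average:
$$V_n=\sum_i\Big(\mathsf E\psi_{\hat a_i}(x_n^i)+(\hat a_i-a_i)\Lambda(\mathsf Ex_n^i)\Big).$$

Apply (3) and (8) to the first term, and Lemma 4 to the second. The first-order terms add up to $\sum_{j<n}\mathsf E[\nabla\Psi_a(\phi_{\cdot,j})^T\delta_{\cdot,j}]$. By (9),
$$V_n+\Big(\frac1\mu-\frac\kappa2-300(\kappa-2)_+\tau\Big)\sum_{j<n}\mathsf E\|\delta_{\cdot,j}\|_G^2\le V_0+(\kappa-2)_+\sum_i\mathsf E|x_0^i-\mathsf Ex_0^i|.$$
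Each $\psi_{\hat a_i}$ grows linearly, while $\Lambda$ grows logarithmically. Hence $V$ is bounded below and has bounded sublevel sets. Lemma 3 proves part 1. ∎

### C. From a scalar loop to a data sequence

Put $\psi=\psi_{-R}$. Its derivative $\psi'(x)=(x+R)/(1+|x|)$ is globally Lipschitz, and lies between $\min\{1,R\}$ and $\max\{1,R\}$ for $x\ge0$.

A *loop* is a finite sequence (11) with $x_0=x_T=0$. Its *cost* is $\sum_{n<T}\mathsf E\gamma_n$, where
$$\gamma_n=\psi'(x_n)\delta_n+\frac{\delta_n^2}{\mu D(x_n)}\in\mathbb R^K.$$

**Lemma 5.** If a loop of negative cost exists, then the periodic and the unbounded orbits of part 2 exist. In both, the first coordinate traverses the loop infinitely often.

**Proof:** Lemma 1(ii) needs positive slack at each node and each step, whereas the loop provides it only in total. We use $s$ further coordinates to redistribute it.

Choose $\theta>0$ with $\sum_{n<T}\mathsf E(\gamma_n+2\theta)<-4\theta$. Define
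$$w_0=0,\qquad w_{n+1}=C(w_n+\zeta_n),\qquad\zeta_n=-\gamma_n-2\theta\quad(n<T).$$
Then $\mathsf Ew_T>4\theta$. Append idle steps, with $\delta_n=\zeta_n=0$, until every entry of $w_n$ is at least $4\theta$. Finish with one step $\delta_n=0$, $\zeta_n=\chi-w_n$, where $\chi\in\{0,\theta\}$. Call this sequence a *round*. At each of its non-idle steps, $\gamma_n+\zeta_n\le-2\theta$ entrywise.

Let the first $s+1$ entries of $h^*$ be $-R$. Given $y\ge0$, prescribe the combined estimates as follows. The first coordinate is $x_n$. Each of the next $s$ coordinates is
$$y+\frac{w_n}{s\psi'(y)},$$
with update $\zeta_n/(s\psi'(y))$. All other coordinates stay at zero.

By the stated properties of $\psi'$, the vector of slacks at the nodes equals
$$-\gamma_n-\zeta_n+O(1/s),$$
uniformly in $y\ge0$. For large $s$, it is at least $\theta$ at every non-idle step. Lemma 1(ii) realizes these steps by noise-free measurements. Since $G\preceq I$, the regressors are bounded uniformly in $y$. Idle steps are realized by $u=0$.

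A round starts and ends in consensus, and changes $y$ to $y+\chi/(s\psi'(y))$. Start from $y=0$ and repeat. The choice $\chi=0$ gives periodic data and a nonconstant periodic orbit. The choice $\chi=\theta$ increases $y$ by at least $\theta/(s\max\{1,R\})$ per round. ∎

### D. Failure

*The first loop.* Let all nodes move from $0$ to $-\xi$ and back, with $\xi>0$. The cost is
$$\frac{\xi^2}{1+\xi}\Big(\frac{2+\xi}\mu-\kappa\Big).$$
If $\mu>2/\kappa$, this is negative for small $\xi$.

*The second loop.* It remains to treat $\kappa/2\le1/\mu<(\kappa-2)\tilde\tau/800$. This forces $\kappa>2$ and $\tau\ge100$. Choose $l$ with $\mathsf E|p_{\tau-1}^l-1|>\frac12$, and write $p_t=p_t^l$. By (3),
$$\mathsf E|p_t-1|>\tfrac12\qquad(t<\tau).\tag{19}$$

Our loop has $x_n\ge0$, where $\psi'(x)=R-(\kappa-2)x/(1+x)$. Every loop has $\sum_n\mathsf E\delta_n=0$. The cost is therefore $Q/\mu-(\kappa-2)W$, with
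$$Q=\sum_n\mathsf E\frac{\delta_n^2}{1+x_n},\qquad W=\sum_n\mathsf E\frac{\delta_nx_n}{1+x_n}.$$
Put $F_t=(t/\tau)^2$. The loop has three phases and depends on an integer $J$. Below, $o(1)$ refers to $J\to\infty$ with the network fixed.

*Phase 1: create a small disturbance at node $l$.* Choose the updates so that $x_n+\delta_n$ takes the successive values $\xi p_0$, for $\xi=2^{-J}F_1,2^{-J+1}F_1,\dots,F_1$. The first step contributes $o(1)$ to $Q$ and zero to $W$.

At each later step, $x_n=\frac\xi2p_1$. The nodes other than $l$ are reset to zero. Together they contribute at most $\xi/2$ to $Q$ and at least $-\xi/2$ to $W$. At node $l$ the value is $\xi c_{ll}/(2\pi_l)$ and the update lies in $[0,\xi/\pi_l]$. It contributes at most $2\xi/c_0$ to $Q$ and a nonnegative amount to $W$.

The values of $\xi$ sum to less than $2F_1$. The phase therefore ends at $F_1p_1$, with contributions
$$Q_1\le\frac5{c_0\tau^2}+o(1),\qquad W_1\ge-\frac1{\tau^2}.$$

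*Phase 2: amplify it while it spreads.* For $t=1,\dots,\tau-1$, apply $\delta=(F_{t+1}-F_t)p_t$ at $x=F_tp_t$. The phase ends at $p_\tau$, and
$$Q_2\le\sum_{t=1}^{\tau-1}\frac{(F_{t+1}-F_t)^2}{F_t}\le\frac9\tau .$$
For $F\ge0$ and $t<\tau$, the identity $\mathsf Ep_t=1$, Cauchy–Schwarz and (19) give
$$\mathsf E\frac{Fp_t^2}{1+Fp_t}=\frac F{1+F}+\frac F{(1+F)^2}\,\mathsf E\frac{(p_t-1)^2}{1+Fp_t}\ge\frac F{1+F}+\frac F{4(1+F)^3}=:\varphi(F).$$
We have $\varphi(0)=0$, $\varphi'\le5/4$ and $F_{t+1}-F_t\le2/\tau$. With $I_0=\int_0^1F/(1+F)\,dF$, it follows that
$$W_2\ge\sum_{t=0}^{\tau-1}(F_{t+1}-F_t)\varphi(F_t)\ge\int_0^1\varphi-\frac5{4\tau}=I_0+\frac1{32}-\frac5{4\tau}.$$

*Phase 3: remove it slowly.* For $j=0,\dots,J-1$, apply $\delta=-p_{\tau+j}/J$ at $x=(1-j/J)p_{\tau+j}$. This closes the loop. Since $p_t\to\mathbf 1$,
$$Q_3=o(1),\qquad W_3=-I_0+o(1).$$

Adding the three phases and using $\tau\ge100$, we obtain, for large $J$,
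$$W\ge\frac1{32}-\frac1{80}-10^{-4}-o(1)>\frac1{54},\qquad Q\le\frac{14}{\tilde\tau}+o(1).$$
Hence $Q/W<800/\tilde\tau<\mu(\kappa-2)$ for large $J$, and the cost is negative.

Lemma 5 now proves part 2. If $\mu<2/\kappa$, the second loop is the one used. It visits the nonconstant vector $F_1p_1$ in every round, so consensus fails. ∎

## Appendix C. Proofs of Theorems 2 and 3

### A. Limit on the gain ratio

Take $h^*=(-R,-R,0,\dots,0)$ and $q=1$. Let $x'$ be $x$ with its first two entries exchanged, and put $\xi=x_1-x_2>0$. The update $t(x-x')$ at $x$ has slack
$$t\xi\Big(\frac{R+x_2}{g_2(x)}-\frac{R+x_1}{g_1(x)}\Big)-\frac{t^2\xi^2}\mu\Big(\frac1{g_1(x)}+\frac1{g_2(x)}\Big).\tag{20}$$
By (4), this is positive for small $t>0$. By symmetry, the update $t(x'-x)$ at $x'$ has the same slack.

Lemma 1(ii) gives two measurements that send $x$ and $x'$ to
$$h_1=x+t(x-x'),\qquad h_2=x'+t(x'-x).$$
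With $c_{12}=c_{21}=t/(1+2t)$, these combine back to $x$ and $x'$. This proves part 1 of Theorem 2.

For Remark 1, take $x=\xi e_1$. Under (1), the gains satisfy $g_1>g_2$ and do not depend on $\xi>0$. Thus (20) is positive for any prescribed $t>0$ once $\xi$ is small, and $t/(1+2t)$ ranges over $(0,\frac12)$. The same holds with $R$ replaced by any smaller positive number. ∎

### B. Classification

If $f(t)/(R+t)$ is not nonincreasing, then (4) holds at some point, and no step size is safe on all networks.

Otherwise, rescale so that $R=1$ and $f(0)=1$. Then (6) holds, and $\Psi_{h^*}$ is convex by Lemma 2. By (3) and (10),
$$\mathsf E\Psi_{h^*}(\phi_{\cdot,n+1})\le\mathsf E\Psi_{h^*}(\phi_{\cdot,n})-\Big(\frac1\mu-1\Big)\mathsf E\|\delta_{\cdot,n}\|_G^2.\tag{21}$$
The function $\Psi_{h^*}$ is bounded below and has bounded sublevel sets. Lemma 3 therefore applies for every $\mu<1$. ∎

### C. Compressed combination

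Under (5), the convexity of $\psi_a\circ\Lambda^{-1}$ shows that combination does not increase $\mathsf E\Psi_{h^*}$. By (10), inequality (21) holds with $1/\mu-\kappa/2$ in place of $1/\mu-1$. Lemma 3 shows that every $\mu<2/\kappa$ is safe.

For $\mu>2/\kappa$, take the periodic example of Theorem 1 with $K=1$, and give its data and initial estimate to every node. The nodes remain identical, so (5) has no effect, and the estimates do not converge. ∎
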